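# The Smallest Eigenvector Overlaps Allowed by a Non-Hermitian Green's Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Janik, Nörenberg, Nowak, Papp and Zahed obtains eigenvector overlaps of order $N$ from the generalized Green's function of an $N\times N$ non-hermitian matrix. We determine how large the overlaps must be when only the Green's function is known. Suppose that it agrees, to a small fixed accuracy and for all regulators above $N^{-1}\log^4N$, with a continuous large-$N$ limit whose off-diagonal part is not identically zero at zero regulator. Then the mean diagonal overlap is at least of order $\log^2N$. We construct bounded matrices that meet this condition and have every diagonal overlap at most of that order. For Ginibre's limit we also treat errors that decay as a small power of $N$, using an exact representation of its Green's function by a random $2\times2$ Jordan block.

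## I. Introduction

The eigenvectors of a large non-hermitian random matrix are far from orthogonal. Chalker and Mehlig [1] found diagonal overlaps of order $N$ in Ginibre's ensemble. Janik, Nörenberg, Nowak, Papp and Zahed [2] then expressed the diagonal correlator $O(z)$ of a general ensemble through the off-diagonal element of the one-point Green's function. Their formula is widely used (see e.g. [3]). Its derivation starts from an exact identity in which a regulator tends to zero at fixed $N$, and then exchanges that limit with $N\to\infty$.

Much has since been proved for particular ensembles. The law of the overlap is known for Ginibre's ensemble [4] and is universal for independent entries [5]. For bounded deformations of i.i.d. matrices, bulk overlaps are at least $N^{1-o(1)}$ [6], and nearly matching upper bounds hold in expectation when the entries have bounded densities [7]. These results use more than the one-point Green's function; the lower bound of [6] rests on products of resolvents. The closest earlier indication that the formula has limits is that transposition symmetries change its amplitude by a factor $1/2$ or $2$, the latter found with replicas [8]. The order $N$ survives in those cases. A related line of work asks what the exact singular values of $z-M$ determine about a finite matrix $M$ [9].

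Here we ask how much of the formula follows from the Green's function alone. If agreement with the limit is required only at fixed regulator, direct sums of small Ginibre blocks violate the formula trivially. The question has content when the agreement extends almost to the spacing $1/N$ of the singular values. We prove that, at a small fixed accuracy, the order forced is then exactly $\log^2N$. This holds for every limit that is continuous at zero regulator and for which the formula predicts a nonzero correlator.

Section II fixes the notation. Section III states the results, and Section IV is a summary. The proofs are in the Appendices.

## II. Ginibre's matrix model and its Green's function

Whenever overlaps are discussed, the spectrum is assumed to be simple (almost surely, for an ensemble). We write
$$M=\sum_a\lambda_aP_a,\qquad P_a=|R_a\rangle\langle L_a|,\qquad O_{aa}=\langle L_a|L_a\rangle\langle R_a|R_a\rangle=\kappa_a^2, \tag{1}$$
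with $\langle L_a|R_b\rangle=\delta_{ab}$. The condition number $\kappa_a$ equals the trace norm $\|P_a\|_1$. The diagonal correlator and its total mass are
$$O(z)=\Big\langle\frac1N\sum_aO_{aa}\,\delta^{(2)}(z-\lambda_a)\Big\rangle,\qquad \bar O=\int O(z)\,d^2z . \tag{2}$$

Let $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $Y=z-M$ and $\mathcal R(z)=Y^{-1}$. For a regulator $\eta>0$, the generalized Green's function is the matrix of normalized block traces
$$\mathcal G_M(z,\eta)=\mathrm{tr}_{\rm blocks}\begin{pmatrix}Y&i\eta\\ i\eta&Y^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}g&-iv\\-iv&\bar g\end{pmatrix}, \tag{3}$$
$$g=\mathrm{tr}\,Y^\dagger(YY^\dagger+\eta^2)^{-1}=\partial_zL,\qquad v=\mathrm{tr}\,\eta\,(Y^\dagger Y+\eta^2)^{-1}=\tfrac12\partial_\eta L , \tag{4}$$
where $L=\mathrm{tr}\log(Y^\dagger Y+\eta^2)$. We identify $\mathcal G$ with the pair $(g,v)$ and put $|\mathcal G|^2=|g|^2+v^2$. The inverse in (3) has norm at most $1/\eta$, so $\mathcal G$ is $\epsilon^{-2}$-Lipschitz in $(z,\eta)$ on $\eta\ge\epsilon$.

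A *limit* is given by $K\times K$ matrices $X_K$, $K\to\infty$, with $\|X_K\|\le A$ and with convergent mixed moments (normalized traces of words in $X_K,X_K^\dagger$). Then $\mathcal G_{X_K}$ converges to a function $\mathcal G_*=(g_*,v_*)$, uniformly for $\eta$ bounded away from zero.

We call the limit *regular* if $\mathcal G_*$ extends continuously to $\mathbb C\times[0,\infty)$. It is then bounded and uniformly continuous, and $v_0(z)=v_*(z,0)$ vanishes for $|z|>A$. In this notation the formula of [2] is
$$O(z)\simeq\frac N\pi\,v_0(z)^2 . \tag{5}$$

Let $G$ be a Ginibre matrix, with independent centered complex Gaussian entries of variance $1/K$. We use the following standard facts [10]. Almost surely $\|G\|\to2$, and for $\sigma>0$ the mixed moments of $X_K+\sigma G$ converge to deterministic values. The limiting Green's function $\mathcal G^\sigma=(g^\sigma,v^\sigma)$ obeys the addition law
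$$\mathcal G^\sigma(z,\eta)=\mathcal G_*\big(z,\ \eta+\sigma^2v^\sigma(z,\eta)\big). \tag{6}$$
As we check in Appendix C, this implies
$$v^\sigma\le1/\sigma,\qquad |\mathcal G^1(z,\eta)-\mathcal G^1(z,\eta')|\le4\,\eta'^{1/3}\quad(0<\eta<\eta'\le1). \tag{7}$$
By scaling, every limit with a Ginibre component is therefore regular. This covers three of the models of [2]: Ginibre's, the elliptic one with $|\tau|<1$, and Ginibre's plus a two-level Hamiltonian.

Ginibre's limit is the case $X_K=0$, $\sigma=1$. Inside the unit disc it has
$$g_*(z,0)=\bar z,\qquad v_0(z)=\sqrt{d(z)},\qquad d(z)=1-|z|^2, \tag{8}$$
and $v_0=0$ outside.

Below, $D(z,r)$ is the disc of center $z$ and radius $r$. The letters $c,C$ denote positive constants that may change from line to line, and $\mathcal O(x)$ is a quantity bounded by $Cx$.

## III. New bounds and results

We say that an ensemble, of any size $N$, is *$(\delta,\epsilon)$-close* to a limit if
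$$|\langle\mathcal G_M(z,\eta)\rangle-\mathcal G_*(z,\eta)|\le\delta\qquad\text{for all }z\in\mathbb C,\ \eta\ge\epsilon . \tag{9}$$
Estimates of this type are called local laws. Throughout, $\ell=\log(1/\epsilon)$. Our lower bounds need only the averaged condition (9). The examples in Theorems 1 and 2 are single matrices, so for them averages factorize exactly.

**Theorem 1.** *Fix a regular limit with $v_0\not\equiv0$.*

*(a) There is $c>0$ such that, for $\delta,\epsilon\le c$, every $(\delta,\epsilon)$-close ensemble satisfies*
$$\bar O\ge c\,\ell^2 . \tag{10}$$

*(b) For every $\delta>0$ there is $C_\delta$ with the following property. If $\epsilon\le1/C_\delta$ and $N\ge C_\delta\ell^3/\epsilon$, then some $(\delta,\epsilon)$-close $N\times N$ matrix satisfies*
$$\max_aO_{aa}\le C_\delta\,\ell^2 . \tag{11}$$
*Its norm is at most $A+\delta$, and its mixed moments of degree at most $1/\delta$ are within $\delta$ of their limiting values.*

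For $\epsilon=N^{-1}\log^4N$, both (10) and (11) are of order $\log^2N$, whereas (5) predicts order $N$.

The mechanism is as follows. The Green's function fixes the number of small singular values of $z-M$, and thereby forces a resolvent of trace norm at least of order $N\ell$. The residues $P_a$ must supply this trace norm. In our examples they add up coherently, so that condition numbers of order $\ell$ suffice.

For Ginibre's limit we can also follow the dependence on the accuracy.

**Theorem 2.** *For Ginibre's limit there are absolute constants $c,C$ such that the following holds when $\delta\le c$ and $\epsilon\le\delta^C$.*

*(a) Every $(\delta,\epsilon)$-close ensemble satisfies*
$$\bar O\ge c\,\ell^2\log(1/\delta),\qquad \max_aO_{aa}\ge c\,\ell^2/\delta\ \text{ with positive probability}. \tag{12}$$
*If moreover $\bar O\le1/\epsilon$, then for every $z_0$ with $d(z_0)\ge\delta$ the mean of $O(z)$ over $D(z_0,d(z_0)/4)$ is at least*
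$$\frac{c\,\ell^2}{1-|z_0|^2}. \tag{13}$$

*(b) For every $N\ge\delta^{-C}\ell^3/\epsilon$, some $(\delta,\epsilon)$-close $N\times N$ matrix of norm at most $3$ satisfies*
$$\max_aO_{aa}\le\delta^{-C}\ell^2 . \tag{14}$$

In particular, let $0<\theta<1$, and let $\theta'>0$ be small enough in terms of $\theta$. For large $N$, a local law with error $N^{-\theta'}$ for all $\eta\ge N^{-1+\theta}$ forces $\bar O\ge c_{\theta,\theta'}\log^3N$. Yet it is compatible with $O_{aa}\le N^\theta$ for every $a$.

The proof of (14) uses an exact identity.

**Theorem 3.** *Let $\lambda$ be uniform in the unit disc, let $\varphi$ be an independent uniform angle, and put*
$$J=\begin{pmatrix}\lambda&t\\0&\lambda\end{pmatrix},\qquad t=2\sqrt{1-|\lambda|^2}\,\cos\varphi . \tag{15}$$
*Then $\langle\mathcal G_J(z,\eta)\rangle$ equals the $N=\infty$ Green's function of Ginibre's ensemble for all $z$ and all $\eta>0$.*

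Finally we describe which correlators can occur. Say that a sequence of $N\times N$ ensembles *imitates Ginibre's* if, uniformly over realizations:

- the norms stay bounded;
- all mixed moments tend to Ginibre's values;
- $\mathcal G_M-\mathcal G_*\to0$ uniformly in $z\in\mathbb C$ and $\eta\ge N^{-1}\log^4N$.

**Corollary.** *Let $\phi$ be any probability density on the unit disc, and let $q_N>0$. A sequence of unitarily invariant ensembles that imitates Ginibre's and has $O(z)/q_N\to\phi(z)$, tested against bounded continuous functions, exists if and only if $q_N/\log^2N\to\infty$.*

*Proof.* Necessity follows from (12), because $\delta$ is arbitrary.

For sufficiency, apply Theorem 1(b) at size $N-2$, with $\delta\to0$ so slowly that $\max_aO_{aa}=o(q_N)$. Add the block $\left(\begin{smallmatrix}\lambda+\beta&1\\0&\lambda-\beta\end{smallmatrix}\right)$, where $\lambda$ has density $\phi$ and $1+1/(4\beta^2)=Nq_N/2$. This changes $\mathcal G$ by $\mathcal O(1/(N\eta))$ and adds $\frac12q_N[\phi(z-\beta)+\phi(z+\beta)]$ to $O(z)$. Conjugating by a Haar unitary gives the ensemble. ∎

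## IV. Summary

For a regular limit with $v_0\not\equiv0$, knowing the Green's function to a small fixed accuracy down to $\eta=N^{-1}\log^4N$ forces a mean overlap of order $\log^2N$, and no more. The ensembles of the Corollary have Ginibre's mixed moments and a self-averaging Green's function at all those scales, yet their correlator has an arbitrary profile. None of this contradicts (5) for the particular models of [2]. It shows that the exchange of limits behind (5) needs further input about the ensemble.

Our examples do not reach the optimal error, of order $1/(N\eta)$, of the local laws for i.i.d. matrices. Whether that error forces a power-law growth of $\bar O$ is left open.

## Appendix A: Proof of Eqs. (10), (12) and (13)

### 1. A general limit

We use $\int_0^\infty d\eta/(s^2+\eta^2)=\pi/2s$ and the usual partial-fraction bound for the resolvent:
$$\int_0^\infty v(z,\eta)\frac{d\eta}\eta=\frac\pi{2N}\|\mathcal R(z)\|_1\le\frac\pi{2N}\sum_a\frac{\kappa_a}{|z-\lambda_a|}. \tag{A1}$$
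Average over the ensemble and integrate over $D(0,A)$. For small $\delta$ and $\epsilon$, the left side becomes at least $c\ell$, by (9) and the continuity of $v_*$.

The integral of $|z-\lambda|^{-1}$ over any disc of radius $\rho$ is at most $2\pi\rho$. Hence $\langle N^{-1}\sum_a\kappa_a\rangle\ge c\ell$, and the Cauchy–Schwarz inequality gives (10).

### 2. A truncated trace norm

For a local bound we must discard the largest singular values of $\mathcal R$, which (9) does not control. We use a K-functional of the kind familiar from interpolation theory. For a matrix $X$ with decreasing singular values $\mu_j$, put
$$\psi_{U,T}(X)=\sum_j\min\{(\mu_j-U)_+,T\}=\min\big\{\|X_1\|_1+T\,\mathrm{rank}X_2:\ \|X-X_1-X_2\|\le U\big\}.$$
The second expression is at most the first by the singular value decomposition. It is at least the first by Weyl's inequality $\mu_{j+\mathrm{rank}X_2}(X)\le\mu_j(X_1)+U$.

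Thus $\psi$ decreases in $U$, increases in $T$, and satisfies
$$\psi_{U+U',T}(X+X')\le\psi_{U,T}(X)+\psi_{U',T}(X'),\qquad \psi_{|h|U,|h|T}(hX)=|h|\,\psi_{U,T}(X),\qquad\psi_{0,T}\le\|\cdot\|_1 . \tag{A2}$$

We also have $\min\{(\mu-U)_+,T\}=(\mu-U)_+-(\mu-U-T)_+$ and
$$\Big|(\mu-U)_+-\frac2\pi\mu\arctan\frac\mu U\Big|\le\frac{CU\mu^2}{U^2+\mu^2}.$$
Summing over the singular values of $\mathcal R(z)$ gives
$$\frac1N\psi_{U,T}(\mathcal R(z))=\frac2\pi\int_{1/(U+T)}^{1/U}v\,\frac{d\eta}\eta+\mathcal O\Big(v\big(z,\tfrac1U\big)+v\big(z,\tfrac1{U+T}\big)\Big). \tag{A3}$$

### 3. Ginibre's limit

Let $\delta$ be small and $\epsilon\le\delta^9$. If $\bar O>1/\epsilon$, then (12) is immediate. So assume $\bar O\le1/\epsilon$, which gives
$$\Big\langle\sum_a\kappa_a\Big\rangle\le N\epsilon^{-1/2}. \tag{A4}$$
Fix $z_0$ with $d_0=d(z_0)\ge\delta$, and put $r=d_0/16$, $D_0=D(z_0,3r)$ and $n=\lceil2\ell\rceil$.

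The idea is that the norm of a holomorphic function is log-subharmonic, while $\sqrt{1-|z|^2}$ is not. Poles inside $D_0$ must make up the difference.

For $z\in D(z_0,r)$ we have $|d(z)-d_0|\le d_0/8$. Define
$$\zeta_j=z+re^{2\pi ij/n},\qquad h(\lambda)=1+\frac{\bar z(\lambda-z)}{d(z)},\qquad h_j=h(\zeta_j),\qquad u_a=\frac{\lambda_a-z}r .$$
Then $\frac12\le|h_j|\le2$. Partial fractions in $\lambda$ give, for almost every $z$,
$$\mathcal R(z)=\frac1n\sum_{j=1}^nh_j\mathcal R(\zeta_j)+Z,\qquad Z=\sum_a\frac{h(\lambda_a)P_a}{(z-\lambda_a)(1-u_a^n)} .$$
By (A2),
$$\psi_{U,T}(\mathcal R(z))\le\frac1n\sum_j|h_j|\,\psi_{U/2,\,2nT}(\mathcal R(\zeta_j))+\|Z\|_1 . \tag{A5}$$

Take $U=\epsilon^{-1/3}$ and $T=\epsilon^{-2/3}$. All regulators that enter (A5) through (A3) lie in $[\epsilon,2\epsilon^{1/3}]$. There $\langle v\rangle=\sqrt d+\mathcal O(\delta)$, by (7)–(9). So each $\langle\psi\rangle/N$ in (A5) equals
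$$\frac{2\ell}{3\pi}\sqrt d+\mathcal O\big(\delta\ell+\sqrt{d_0}\log\ell\big),$$
with $d$ evaluated at the corresponding point.

With $d=d(z)$ and $y=|z|r/d$, direct expansion gives
$$\frac1n\sum_j|h_j|^2d(\zeta_j)=d\,\big[(1+y^2)(1-r^2/d)-2y^2\big]\le d\,(1-r^2/d^2).$$
Hence $n^{-1}\sum_j|h_j|\sqrt{d(\zeta_j)}\le\sqrt{d(z)}-c\sqrt{d_0}$. Since $\delta\le\sqrt{\delta d_0}$ and $\delta$ is small, (A5) yields
$$\langle\|Z\|_1\rangle\ge cN\ell\sqrt{d_0}.$$

Eigenvalues outside $D_0$ have $|u_a|\ge2$. By (A4) they contribute at most $Cr^{-1}2^{-n}N\epsilon^{-1/2}\le CN\delta^3$, which is negligible.

For the others, integrate over $z\in D(z_0,r)$. The mean of $|1-u^n|^{-2}$ on $|u|=\rho$ is $|1-\rho^{2n}|^{-1}\le|1-\rho|^{-1}$. So the integral of $|u|^{-1}|1-u^n|^{-1}$ over $|u|\le4$ is bounded uniformly in $n$, and each eigenvalue in $D_0$ contributes at most $Cr\kappa_a$. We conclude that
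$$\Big\langle\sum_{\lambda_a\in D_0}\kappa_a\Big\rangle\ge cN\ell\,d_0^{3/2}. \tag{A6}$$

Next we count the eigenvalues in $D_0$. Take a smooth $f$ with $1_{D_0}\le f\le1_{D(z_0,4r)}$, $|\nabla f|\le C/r$ and $|\Delta f|\le C/r^2$. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$0\le L(z,\epsilon)-L(z,0)\le\epsilon\,\|\mathcal R(z)\|_1/N .$$
Using (A1), (A4) and $\langle g(z,\epsilon)\rangle=\bar z+\mathcal O(\delta)$, we get
$$\Big\langle\frac1N\sum_af(\lambda_a)\Big\rangle=\Big\langle\frac1{4\pi}\int\Delta f\,L(z,0)\,d^2z\Big\rangle=-\frac1\pi\int\partial_{\bar z}f\,\langle g(z,\epsilon)\rangle\,d^2z+\mathcal O\Big(\frac{\epsilon^{1/2}}r\Big)\le Cd_0^2 . \tag{A7}$$

By Cauchy–Schwarz, (A6) and (A7) give $\int_{D_0}O\ge c\ell^2d_0$, which is (13).

For each $d_0=4^{-j}\ge\delta$ with $j\ge1$, there are at least $c/d_0$ disjoint discs of the form $D_0$. Discs with different $j$ are also disjoint. Summing over all of them gives the first bound in (12). The second follows by dividing (A6) by the count (A7) at $d_0=\delta$. ∎

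## Appendix B: Weighted cyclic shifts

### 1. Stability of the Green's function

For any square matrix $R$, put
$$\Gamma_\eta(R)=\big(\mathrm{Tr}\,R(1+\eta^2R^\dagger R)^{-1},\ \mathrm{Tr}\,\eta R^\dagger R(1+\eta^2R^\dagger R)^{-1}\big),$$
so that $N\mathcal G_M(z,\eta)=\Gamma_\eta(\mathcal R(z))$. Uniformly in $\eta$,
$$|\Gamma_\eta(R)-\Gamma_\eta(R')|\le3\|R-R'\|_1 . \tag{B1}$$

To see this, let $H=\left(\begin{smallmatrix}0&R\\R^\dagger&0\end{smallmatrix}\right)$. Up to phases, both components of $\Gamma_\eta(R)$ are block traces of $H(1+i\eta H)^{-1}$. The difference of two such matrices is $(1+i\eta H)^{-1}(H-H')(1+i\eta H')^{-1}$, whose trace norm is at most $2\|R-R'\|_1$.

If $R$ has rank one, norm $\mu$ and $R^2=0$, then
$$\Gamma_\eta(R)=\Big(0,\ \frac\eta{\mu^{-2}+\eta^2}\Big). \tag{B2}$$

### 2. One small singular value on a whole disc

Weighted shifts are a standard source of examples in the theory of pseudospectra [9]. The one below, which we call a *ring*, has a singular value close to $s$ throughout a disc. Its eigenvalues are nevertheless well conditioned once its size is of order $1/s$. Let $\Pi e_j=e_{j+1}$ be the cyclic shift on $\mathbb C^k$.

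**Lemma.** *Let $0<r\le1/8$, $0<s\le r^6$ and $k\ge s^{-1/2}$. There is a matrix $S$, similar to $r\Pi$, with*
$$\|S\|\le\sqrt r,\qquad \kappa_a\le1+\frac1{ks},\qquad\mathrm{rank}(S-r\Pi)\le C\log(1/s),$$
*such that, for all $z$ and $\eta>0$,*
$$\Big|k\,\mathcal G_S(z,\eta)-\Big(0,\ \frac{\eta\,1_{|z|<r}}{s^2(1-|z|^2/r)^2+\eta^2}\Big)\Big|\le\mathcal E(z). \tag{B3}$$
*The integral of $\mathcal E$ over any disc of radius $\rho$ is at most $Ck(1+\rho)$, with $C$ absolute.*

*Proof.* Put $\varsigma=s/r$ and $b=r^{-1/2}\ge2$. Let $m$ be the least integer with $b^{-2m}\le\varsigma$. Then $k\ge\varsigma^{-1/2}\ge4m$.

With indices modulo $k$, let $V=\mathrm{diag}(\alpha_j)$, where
$$\alpha_{-j}=1/\alpha_{1+j}=\varsigma^{-1/2}b^{-j}\quad(0\le j<m),\qquad\alpha_j=1\ \text{otherwise}.$$
Set $S=rV\Pi V^{-1}$. Its weights $r\alpha_{j+1}/\alpha_j$ are at most $rb=\sqrt r$, and at most $2m+1$ of them differ from $r$.

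The right and left eigenvectors are $V$ and $V^{-1}$ applied to Fourier modes. Since $\sum\alpha_j^2=\sum\alpha_j^{-2}$,
$$\kappa_a=\frac1k\sum_j\alpha_j^2\le1+\frac4{3k\varsigma}\le1+\frac1{ks}.$$

By scaling, it suffices to prove (B3) for $V\Pi V^{-1}$. Its resolvent is $R=V(z-\Pi)^{-1}V^{-1}$, where
$$(z-\Pi)^{-1}=-\frac1{1-z^k}\sum_{l=0}^{k-1}z^l\,\Pi^{-l-1}.$$
Let $Q_+$ and $Q_-$ project on the coordinates with $\alpha_j>1$ and $\alpha_j<1$. Then
$$Q_+RQ_-=-\frac1{\varsigma(1-z^k)}\sum_{i,j=0}^{m-1}(z/b)^{i+j}\,e_{-i}\,e_{1+j}^\dagger .$$
This matrix has rank one and square zero. Its norm is
$$\mu(z)=\frac1{\varsigma|1-z^k|}\sum_{j<m}(|z|/b)^{2j}.$$

Compare $\mu$ with $\mu_0(z)=1_{|z|<1}/[\varsigma(1-|z|^2/b^2)]$. The substitution $y=z^k$ gives
$$\int_{|z|<1}\frac{|z|^k\,d^2z}{|1-z^k|}+\int_{|z|>1}\frac{|z|^{k/2}\,d^2z}{|1-z^k|}\le\frac Ck .$$
Since $b^{-2m}\le\varsigma$ and $2m\le k/2$, it follows that
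$$\int|\mu-\mu_0|\,d^2z\le C\Big(1+\frac1{k\varsigma}\Big)\le Ck .$$

It remains to bound the other three blocks of $R$. Every row and column of $(z-\Pi)^{-1}$ has norm $\gamma(z)$, where $\gamma^2=k^{-1}\sum_j|z-e^{2\pi ij/k}|^{-2}$. Its trace norm is at most $k\gamma$. The matrices $(1-Q_+)V$ and $V^{-1}(1-Q_-)$ are contractions, and $\sum_{j<m}\alpha_{-j}\le2k$. Expanding the two mixed blocks in rows and in columns respectively, we find
$$\|R-Q_+RQ_-\|_1\le5k\,\gamma(z).$$

The mean of $\gamma^2$ on $|z|=\rho$ is $|1-\rho^2|^{-1}$, and $\gamma\le2/|z|$ for $|z|\ge2$. So the integral of $\gamma$ over any disc of radius $\rho$ is at most $C(1+\rho)$. Now (B1) and (B2) give (B3). ∎

### 3. Supplying missing singular values

For a measurable $p:[0,\infty)\to[0,1]$, put
$$\hat p(\eta)=\frac2\pi\int_0^\infty\frac{\eta\,p(s)\,ds}{s^2+\eta^2}\in[0,1].$$
Let $v_0\not\equiv0$ come from a regular limit and vanish for $|z|>A$. Let $\tilde v_0(z)$ be its mean over $D(z,r)$.

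**Proposition.** *Let $B$ be a random $K\times K$ matrix with simple spectrum, $\|B\|\le A'$ and $\kappa_a\le\kappa_0$. Suppose that $|\langle\mathcal G_B\rangle|\le A'$ for all $z,\eta$, and that no fixed number is an eigenvalue of $B$ with positive probability. Let $r\le c$, let $p$ vanish beyond $r^6$, and let $\epsilon\le r^6$.*

*Then for every $N\ge CKr^{-2}\ell^3/\epsilon$ there is an $N\times N$ matrix $M$ with simple spectrum, with $\kappa_a\le\max(\kappa_0,2\ell/r^3)$, and with*
$$\mathcal G_M=\langle\mathcal G_B\rangle+\big(0,\ \tilde v_0(z)\,\hat p(\eta)\big)+\mathcal O(r)\qquad(z\in\mathbb C,\ \eta\ge\epsilon). \tag{B4}$$
*It is a direct sum of realizations of $B$ and of further blocks, which have norm at most $A+\sqrt r$ and total size $\mathcal O(rN)$. The constants depend only on $v_0$, $A$ and $A'$.*

*Proof. Construction.* Put $\Lambda=\int v_0\,d^2z$ and $\Theta=2\Lambda/(\pi r)^2$. Choose $s_i\in[r\epsilon,r^6]$ with $N\Theta\int_{r\epsilon}^{s_i}p=i$, for all integers $i\ge1$ for which this is possible. For every decreasing $f\ge0$,
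$$0\le N\Theta\int_{r\epsilon}^\infty fp\,ds-\sum_if(s_i)\le f(r\epsilon). \tag{B5}$$

Let $S_i$ be the ring with parameters $r$, $s_i$ and size
$$k_i=\big\lceil s_i^{-1/2}+r^3/(s_i\ell)\big\rceil .$$
Its condition numbers are at most $1+\ell/r^3$. By (B5), $\sum_ik_i\le5N\Theta r^3=\mathcal O(rN)$.

Take the blocks $w_i+S_i$, with independent centers $w_i$ of density $v_0/\Lambda$. Fill the remaining dimensions with independent copies of $B$ and with fewer than $K$ distinct scalars in $D(0,A)$. The resulting random matrix $M$ has simple spectrum almost surely.

*The mean.* The copies of $B$ and the scalars contribute $\langle\mathcal G_B\rangle+\mathcal O(r)$. The errors $\mathcal E$ contribute $\mathcal O(\sum k_i/N)=\mathcal O(r)$. The main terms in (B3) add to $\langle v\rangle$ the amount
$$(1+\mathcal O(r))\,\frac{\pi r^2\tilde v_0(z)}{\Lambda N}\sum_i\frac\eta{s_i^2+\eta^2}=\tilde v_0(z)\,\hat p(\eta)+\mathcal O(r),$$
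by (B5) and $\eta\ge\epsilon$. So (B4) holds for $\langle\mathcal G_M\rangle$.

*The fluctuations.* Fix $z$ and $\eta\ge\epsilon$. Consider one block, and let $\sigma_j$ be the singular values of $z$ minus that block. Its contribution to $\mathcal G_M$ has modulus at most
$$x=\frac1N\sum_j(\sigma_j^2+\eta^2)^{-1/2}.$$

For a copy of $B$, $x\le K/(N\epsilon)$. For a ring, interlacing with the normal matrix $w_i+r\Pi$ gives
$$x\le\frac CN\Big(\frac\ell\epsilon+\frac{k_i\log k_i}r\Big)\le\frac{C\ell}{N\epsilon},$$
because $k_i/r\le3/\epsilon$.

Since $(\sigma^2+\eta^2)^{-1/2}\le\int_\eta^\infty d\eta'/(\sigma^2+\eta'^2)$, the sum of $\langle x\rangle$ over all blocks is at most $\int_\epsilon^\infty\langle v\rangle\,d\eta'/\eta'\le C\ell$. The total variance is therefore at most $CK\ell^2/(N\epsilon)$. Bernstein's inequality gives
$$\mathrm{Prob}\big(|\mathcal G_M-\langle\mathcal G_M\rangle|>r\big)\le6\exp\Big(-\frac{cr^2N\epsilon}{K\ell^2}\Big).$$

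Outside the region $|z|,\eta\le C/r$ we have $|\mathcal G_M|\le r$. Inside it, by the Lipschitz bound, it suffices to control a net of mesh $r\epsilon^2$, which has at most $C\epsilon^{-7}$ points. Under the assumption on $N$, a union bound shows that some realization satisfies (B4). ∎

## Appendix C: Proof of Eqs. (7), (11), (14) and of Theorem 3

### 1. Regularity

The exponent $1/3$ in (7) is that of Biane [11]; we include the short argument.

Let $\nu$ be the limiting singular value law of $z-X_K$, and put
$$\omega=\eta+\sigma^2v^\sigma,\qquad I(\omega)=\int\frac{d\nu(s)}{s^2+\omega^2}.$$
By (6), $v^\sigma=\omega I$. Hence $\sigma^2I<1$, and $(v^\sigma)^2\le I<\sigma^{-2}$.

Now let $\sigma=1$, and mark quantities at $\eta'$ with a prime. Since $\eta=\omega(1-I)$, we have $\omega<\omega'$. By Cauchy–Schwarz, $1/I-\omega^2$ is nondecreasing in $\omega$. As $1/I=1+\eta/v$, this gives
$$\omega'^2-\omega^2\le\eta'/v'.$$
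If $v'\ge\eta'^{1/3}$, then $\omega'-\omega\le\eta'^{1/3}$. Otherwise $\omega'\le2\eta'^{1/3}$. In both cases $\omega'-\omega\le2\eta'^{1/3}$, so $|v'-v|\le3\eta'^{1/3}$. Finally,
$$|g'-g|\le\int\frac{s\,(\omega'^2-\omega^2)\,d\nu(s)}{(s^2+\omega^2)(s^2+\omega'^2)}\le\omega'-\omega .$$
This proves (7).

In the rest of this Appendix, $\xi$ is an independent random scalar with a smooth density $\chi$ supported in $D(0,r)$, such that $\chi\le Cr^{-2}$ and $|\nabla\chi|\le Cr^{-3}$.

### 2. A general regular limit

We first need a Wegner-type bound (compare [12] and [7]):
$$\langle v_{X_K+rG}(z,\eta)\rangle\le1/r\qquad\text{for all }K,z,\eta . \tag{C1}$$
By scaling, consider $Y=X+G$ with $X$ fixed, and put $H=(Y^\dagger Y+\eta^2)^{-1}$. Gaussian integration by parts gives $\langle\mathrm{tr}\,GHY^\dagger\rangle=\langle(\eta\,\mathrm{tr}H)^2\rangle$.

By the Cauchy–Binet formula, the function
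$$t\mapsto\big\langle\mathrm{tr}\log[(tX+G)^\dagger(tX+G)+\eta^2]\big\rangle$$
is subharmonic in $t\in\mathbb C$. It is also radial, hence nondecreasing in $|t|$. Its derivative at $t=1$ shows that $\mathrm{Re}\langle\mathrm{tr}\,XHY^\dagger\rangle\ge0$. Therefore $\langle(\eta\,\mathrm{tr}H)^2\rangle\le\langle\mathrm{tr}\,YHY^\dagger\rangle\le1$, which gives (C1).

Now fix a small $\tau>0$. Choose $r\le\tau$ so that $\mathcal G_*$ changes by at most $\tau$ when $z$ and $\eta$ each move by at most $r$. By (6) and (7), $|\mathcal G^r-\mathcal G_*|\le\tau$.

Given $\gamma\le r^6$, choose first $K$ and then $\kappa_0$ so large that the following hold together with probability at least $1/2$:

- $\|G\|\le3$;
- $|\mathcal G_{X_K+rG}-\mathcal G^r|\le\tau$ for all $z$ and all $\eta\ge\gamma$;
- $X_K+rG$ has simple spectrum, and all its $\kappa_a$ are at most $\kappa_0$.

We also require the mixed moments of $X_K$ of degree at most $1/\delta$ to be within $\tau$ of their limits. Let $B_\gamma$ be $X_K+rG+\xi$ conditioned on this event. It has three properties.

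(i) For $\eta\ge\gamma$, $\langle\mathcal G_{B_\gamma}\rangle=\mathcal G_*+\mathcal O(\tau)$.

(ii) For all $\eta$, $\langle v\rangle\le2/r$ and $\langle g\rangle=g_*+\mathcal O(\tau)$. The first bound follows from (C1) and holds already before $\xi$ is added. At that stage, therefore, $\langle L\rangle$ varies by at most $4\gamma/r$ over $0<\eta\le\gamma$. Since $\langle g\rangle=(\partial_z\chi)*\langle L\rangle$, the function $\langle g\rangle$ varies there by at most $C\gamma/r^2$. Together with (i), this gives the second bound.

(iii) There is $\beta(\gamma)\in(0,\tau^2\gamma]$ such that $\langle v\rangle\le\tau$ for all $z$ and all $\eta\le\beta(\gamma)$. Indeed $v\le\eta^{1/2}\|\mathcal R\|^{3/2}$ and $\|\mathcal R\|\le\kappa_0\sum_a|z-\xi-\lambda_a|^{-1}$, where the $\lambda_a$ are the eigenvalues before the shift. The last sum has a $3/2$-moment in $\xi$ that is bounded uniformly in $z$.

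Each $B_\gamma$ thus loses its small singular values across one window of scales. We average over many disjoint windows.

Put $n=\lceil r^{-2}\rceil$, $\gamma_1=r^6$ and $\gamma_{j+1}=\beta(\gamma_j)$. Let $B$ be a direct sum of independent copies of $B_{\gamma_1},\dots,B_{\gamma_n}$, in which each type fills a fraction $1/n$ of the dimensions. Put $p=n^{-1}\sum_jp_j$, with $p_j=1_{[0,\tau\gamma_j]}$.

The function $\hat p_j(\eta)=\frac2\pi\arctan(\tau\gamma_j/\eta)$ is $\mathcal O(\tau)$ for $\eta\ge\gamma_j$ and $1-\mathcal O(\tau)$ for $\eta\le\gamma_{j+1}$. By (i)–(iii),
$$\langle\mathcal G_{B_{\gamma_j}}\rangle+(0,\tilde v_0\hat p_j)=\mathcal G_*+\mathcal O(\tau)$$
unless $\gamma_{j+1}<\eta<\gamma_j$. For a given $\eta$, at most one $j$ is exceptional, and by (ii) it contributes $\mathcal O(1/(rn))=\mathcal O(r)$ to the average.

Hence $\langle\mathcal G_B\rangle+(0,\tilde v_0\hat p)=\mathcal G_*+\mathcal O(\tau)$ for all $z,\eta$, with a constant depending only on the limit.

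The Proposition now gives a matrix with $\mathcal G_M=\mathcal G_*+\mathcal O(\tau)$ for $\eta\ge\epsilon$. The parameter $r$, the size of $B$ and the bound on its condition numbers do not depend on $\epsilon$ or $N$, so (11) holds.

Each $B_\gamma$ is within $4r$ of some $X_K$ in norm, and the other blocks fill a fraction $\mathcal O(r)$ of the dimensions. Choosing $\tau$ small in terms of $\delta$ therefore gives the claims on the accuracy, the norm and the moments. This proves Theorem 1(b). ∎

### 3. The random Jordan block

By (4), it suffices to show that for every $z$ the mean singular value law of $z-J$ is Ginibre's limiting law. Both laws have compact support, so we compare their moments $m_k$ of order $2k$, for $k\ge1$. Put $x=|z|^2$.

For Ginibre's limit, (6) gives
$$v=\omega-\eta,\qquad\eta=\omega\Big(1-\frac1{x+\omega^2}\Big).$$
At infinity, $v=\sum_k(-1)^km_k\eta^{-2k-1}$. Integrating by parts on a large circle,
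$$(-1)^km_k=\oint\eta^{2k}v\,\frac{d\eta}{2\pi i}=-\frac1{2k+1}\oint\eta^{2k+1}\frac{d\omega}{2\pi i}.$$
Expanding $\eta^{2k+1}$ in powers of $\omega^{-2}$ yields
$$m_k=\sum_{j=0}^k\frac1{k+1-j}\binom kj\binom{2k}{k+j}x^j . \tag{C2}$$

The singular values $s_\pm$ of $z-J$ satisfy $s_+-s_-=|t|$ and $s_+s_-=|z-\lambda|^2$. By Waring's formula,
$$\frac{s_+^{2k}+s_-^{2k}}2=\sum_{l=0}^k\frac k{2k-l}\binom{2k-l}l\,t^{2k-2l}\,|z-\lambda|^{2l}.$$

The variable $y=|\lambda|^2$ is uniform on $[0,1]$. Given $y$, the two angular averages are independent and equal
$$\langle t^{2i}\rangle=\binom{2i}i(1-y)^i,\qquad\langle|z-\lambda|^{2l}\rangle=\sum_j\binom lj^2x^jy^{l-j}.$$
After the beta integral over $y$, the coefficient of $x^j$ is
$$\frac1{k+1-j}\binom kj\sum_{l=j}^k\binom{2k-1-l}{k-1}\binom lj .$$
By Vandermonde's identity the last sum is $\binom{2k}{k+j}$. This agrees with (C2) and proves Theorem 3. ∎

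### 4. Ginibre's limit

We split the double eigenvalue of $J$ at random. The law of the splitting is chosen so that the small singular values that are lost form a nonnegative density, which the Proposition can restore.

Put $u_0=r^{36}$, and let $W$ be the probability law on $\mathbb C$ with density $u_0/[2\pi(|u|^2+u_0^2)^{3/2}]$. This is the Poisson kernel of a half-space, so
$$\int\frac{W(d^2u)}{|y+u|}=\frac1{\sqrt{|y|^2+u_0^2}} . \tag{C3}$$
Let $u$ be independent of $\lambda,t,\xi$, with law $W$ conditioned on $u_0^2\le|u|\le u_0^{1/2}$. The excluded set has probability $\mathcal O(r^{18})$. Define
$$B=\begin{pmatrix}\lambda+\xi+\sqrt{tu}&t\\0&\lambda+\xi-\sqrt{tu}\end{pmatrix}.$$
For small $r$ we have $\|B\|\le3$ and $O_{aa}=1+|t|/(4|u|)\le r^{-72}$.

Fix $\lambda,t,u$. The variable $\zeta=z-\lambda-\xi$ has density $\chi(z-\lambda-\zeta)$. The resolvent $R_u$ of $B$ has diagonal entries $(\zeta\mp\sqrt{tu})^{-1}$ and corner entry $t/(\zeta^2-tu)$, and $R_0$ is the resolvent of $J+\xi$.

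By (B2), the corner entry alone has $\Gamma_\eta=(0,f_u(\zeta))$, where
$$f_u(\zeta)=\frac{\eta t^2}{|\zeta^2-tu|^2+\eta^2t^2},\qquad\int f_u\,d^2\zeta=\frac{|t|}2\int\frac{d^2y}{|y+u|}\,\frac\eta{|y|^2+\eta^2}\le\pi^2 . \tag{C4}$$
Here we substituted $\zeta^2=t(y+u)$. The inequality holds because, by rearrangement, the integral is largest at $u=0$.

We average $\Gamma_\eta(R_u)-\Gamma_\eta(R_0)$ over $\zeta$ in four steps, using (B1). All errors are uniform in $z$ and $\eta$.

1. Discard the region $|\zeta|>r^4$, where $\|R_u-R_0\|_1\le Cr$.
2. In the remaining disc, delete the diagonal entries. This costs $Cr^{-2}r^4$.
3. Replace the density of $\zeta$ by $\chi(z-\lambda)$. By (C4) this costs $Cr^{-3}r^4$.
4. Extend the integral of $f_u-f_0$ to the whole plane. Outside the disc $|f_u-f_0|\le C|u|/|\zeta|^4$, so this costs $Cr^{-2}r^{10}$.

By (C4), the conditioning of $u$ may then be dropped at a cost $\mathcal O(r^{16})$. We obtain
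$$\langle\mathcal G_B\rangle-\langle\mathcal G_{J+\xi}\rangle=\Big(0,\ \tfrac12\Big\langle\chi(z-\lambda)\int(f_u-f_0)\,d^2\zeta\Big\rangle\Big)+\mathcal O(r).$$

By (C3) and (C4), the $W$-average of $\int(f_u-f_0)\,d^2\zeta$ is $-\frac12\pi^2|t|\,\hat p(\eta)$, where
$$p(s)=1-\frac s{\sqrt{s^2+u_0^2}}\in[0,1].$$
From (15), $\langle\chi(z-\lambda)|t|\rangle=4\pi^{-2}(\chi*v_0)(z)$. Together with Theorem 3, this gives
$$\langle\mathcal G_B\rangle=\chi*\mathcal G_*-\big(0,\ (\chi*v_0)\,\hat p\big)+\mathcal O(r). \tag{C5}$$
Setting $p$ to zero beyond $r^6$ changes $\hat p$ by at most $p(r^6)\le r$.

When $z$ moves by at most $r$, $\mathcal G_*$ changes by $\mathcal O(r^{1/7})$. For $\eta\ge r^{3/7}$ this is the Lipschitz bound, and for smaller $\eta$ it then follows from (7).

The Proposition, applied with $K=2$ and $A=1$, and (C5) therefore give a matrix with
$$\mathcal G_M=\mathcal G_*+\mathcal O(r^{1/7})\quad(\eta\ge\epsilon),\qquad O_{aa}\le\max\big(r^{-72},\,4\ell^2r^{-6}\big),$$
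whenever $\epsilon\le r^6$ and $N\ge Cr^{-2}\ell^3/\epsilon$. The choice $r=\delta^8$ proves (14). ∎
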